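# Measuring Signal Informativeness in Procurement Auctions: How Much Can Bids Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely signal informativeness can be estimated in the Frank copula model of Ma, Marmer, and Xu, where a contract is awarded only if two or more bids arrive. We prove an explicit finite-sample bound on the Hellinger separation between selective and random entry. It holds for every cost distribution with a continuous positive density on a compact interval, provided that the copula parameter is at most $n-2$, with $n$ potential bidders, and entry probabilities are not too dispersed. The random-entry model is in equilibrium, though not necessarily a stable one. At the published Texas estimates, the two models are at most 6.4 standard errors apart, and at most 2.6 if bids pass on at least a quarter of any cost increase. The reported $t$-ratio is 11.59. We also construct an estimator that needs no smoothing. Under boundedness conditions, it attains the minimax rate $\min\{1,1/(\Delta\sqrt L)\}$, where $L$ is the number of auctions per market size and $\Delta$ is the range of the entry probabilities.

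**Keywords:** Procurement auctions; selective entry; bid requirements; weak identification; minimax lower bounds

**JEL Classification:** C12; C14; D44

## 1. Introduction

A contractor deciding whether to prepare a bid usually knows something about what the job will cost. How much it knows matters for procurement design. Ma, Marmer, and Xu (2025, hereafter MMX) show that, when the government insists on two bids, sufficiently informative signals stop entry altogether. They measure informativeness by the parameter $\theta$ of a Frank copula and leave the cost distribution unrestricted. From 67 Texas auctions they obtain $\widehat\theta=5.54$ with a standard error of $0.48$. On that basis they reject random entry, $\theta=0$, which is the model of Levin and Smith (1994).

This paper determines how far such an analysis can be improved. The rate of convergence can be improved: the MMX estimator inherits the rate of a kernel density estimator, whereas ours converges at the parametric rate. Precision in a sample of given size, however, is limited by the variation in entry probabilities across market sizes. Our main result is an explicit finite-sample form of this limit. In the Texas design, the reported precision already exceeds it.

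The limit is easy to find when entrants' costs are observed. Their distribution depends on the entry probability $p$ only through $\theta p$, and one cost carries Fisher information of at most $1/12$ about this product. With observed costs, the fitted Texas model would be about one standard error from random entry.

That calculation does not apply to bids. Bids reflect beliefs about rivals as well as own costs, so they are not a garbling of costs. In particular, the lowest possible bid generally moves with the parameters, and a moving endpoint can be very informative. We adjust the unobserved entry costs so that this endpoint stays fixed. We then show that bids separate the two models no better than costs do, up to an explicit remainder. One bound on the remainder does not involve the cost distribution at all. A second, smaller bound uses only the minimum slope of the bidding function.

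We measure separation on a scale where $N(0,1)$ and $N(d,1)$ are $d$ standard errors apart. At the published estimates, the Texas sample separates the fitted model from a random-entry model by at most 6.4, whatever the cost distribution. If bids rise by at least 25 cents per dollar of cost, the figure is 2.6. In that case, an estimator with the reported normal sampling error under both models would require twenty times as many auctions.

The bound for bids concerns the Frank copula and the hard bid requirement. It needs $\theta\le n-2$ and a solvability condition that holds when entry probabilities are not too dispersed. Both are met in the application. It applies to procedures that, like that of MMX, do not exploit stability of the entry equilibrium. It does not show that entry is random, and we make no claim about the ranking of auction formats.

Our paper contributes to the econometrics of selective entry. Marmer, Shneyerov, and Xu (2013) test entry models using variation in the number of potential bidders. Gentry and Li (2014) derive nonparametric identified sets and propose the parametric copula, and Chen, Gentry, Li, and Lu (2026) study identification and inference under risk aversion. We know of no earlier lower bound on the estimation error for the copula parameter. Optimal rates in other first-price models are due to Guerre, Perrigne, and Vuong (2000) and Campo, Guerre, Perrigne, and Vuong (2011).

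We also draw on several known ideas. Two-point lower bounds go back to Le Cam; see Tsybakov (2009). Dufour (1997) explains why Wald inference fails near unidentified points, and Hirano and Porter (2003) and Chernozhukov and Hong (2004) analyze the information in moving supports. Integrating the inverse bidding function to avoid smoothing appears in Liu and Luo (2017) and Andreyanov and Franguridi (2022).

Section 2 describes the Texas design, and Section 3 sets out the model. Section 4 gives the lower bounds. Section 5 presents the estimator and the minimax rate. Section 6 evaluates the bounds at the published estimates. Proofs are in the Appendix.

## 2. Background

MMX use a subsample of the Texas Department of Transportation (TxDoT) mowing auctions of Li and Zheng (2009). Table 1 reproduces their counts. Its last row solves their moment equation for the entry probability, which matches the average number of bids to the mean of a binomial distribution truncated below two.

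**Table 1.** The TxDoT design

| Potential bidders $n$ | 9 | 10 | 12 | 13 | 14 |
|---|---|---|---|---|---|
| Auctions $L_n$ | 15 | 15 | 16 | 11 | 10 |
| Bids | 40 | 41 | 43 | 41 | 40 |
| Entry probability $p_n$ | 0.202 | 0.192 | 0.149 | 0.263 | 0.268 |

These probabilities agree with the range of 15%–27% that MMX report. They differ slightly from the counterfactual entry probabilities in their Table 3. We use only published figures and have not re-estimated the model.

## 3. Model and data

### 3.1. Model

Each of $n$ potential bidders draws a cost $V$ with CDF $F$ and a uniformly distributed signal. The two are linked by the Frank copula

$$C(x,y)=-\frac1\theta\log\left(1-\frac{(1-e^{-\theta x})(1-e^{-\theta y})}{1-e^{-\theta}}\right).$$

Formulas at $\theta=0$ are understood as limits. A bidder whose signal is below $p$ pays the entry cost, learns $V$, and bids without knowing how many rivals entered. The lowest bid wins if at least two are submitted.

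Entrants' costs have CDF $F^*(v\mid p)=C(F(v),p)/p$. Put $W(u)=(1-pu)^{n-1}-(1-p)^{n-1}$. An entrant with cost $v$ wins with probability $H(v)=W(F^*(v\mid p))$. By equations (3.2) and (3.4) of MMX, the bidding function and the entry cost satisfy

$$\beta(v)=v+\frac{1}{H(v)}\int_v^{\overline v}H(w)\,dw,\qquad \kappa=\int_{\underline v}^{\overline v}C_2(F(v),p)H(v)\,dv,\tag{3.1}$$

where $C_2$ is the derivative of $C$ in its second argument.

**Assumption 3.1.** Market sizes lie in a finite set $\mathcal N\subset\{3,4,\ldots\}$ with at least two elements.

(i) $F$ has a continuous positive density $f$ on $[\underline v,\overline v]$.

(ii) $F$ and $\theta\ge0$ are common to all market sizes. The entry costs $\kappa_n$ are unknown and unrestricted.

(iii) Auctions of size $n$ play the same equilibrium (3.1), with entry probability $p_n\in(0,1)$.

(iv) For each $n$, the data are the bids in $L_n$ independent auctions, drawn conditionally on having at least two bids.

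By (3.1), every $p_n\in(0,1)$ is an equilibrium for some entry cost. A model is therefore a triple $(F,\theta,(p_n))$. MMX obtain (iii) by selecting the stable equilibrium, but their estimator makes no further use of stability. We return to this point in Section 6.

The number of bids belongs to an exponential family with natural parameter $\operatorname{logit}p$. Its log-partition function and mean are

$$K_n(x)=\log\big((1+e^x)^n-1-ne^x\big),\qquad \mu_n(p)=K_n'(\operatorname{logit}p).$$

Given their number, the bids are independent and identically distributed.

It is convenient to write

$$F^*(v\mid p)=U_{\theta p}(Z(v)),\qquad U_t(z)=-\frac{\log(1-z(1-e^{-t}))}{t},\qquad Z=\frac{1-e^{-\theta F}}{1-e^{-\theta}}.\tag{3.2}$$

Here $Z$ is an unrestricted CDF common to all market sizes. Thus $\theta$ is unidentified when the spread $\Delta=\max_n p_n-\min_n p_n$ is zero.

### 3.2. Separation

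For distributions $P_0$ and $P_1$, define the affinity and the separation by

$$\mathcal A(P_0,P_1)=\int\sqrt{dP_0\,dP_1},\qquad d(P_0,P_1)=\sqrt{-8\log\mathcal A(P_0,P_1)}.$$

The separation of $N(0,\sigma^2)$ and $N(\theta,\sigma^2)$ is $\theta/\sigma$. Squared separations add over independent samples, and replacing the data by a statistic cannot increase $d$. In particular, for any event $E$, the Cauchy–Schwarz inequality gives

$$e^{-d^2/8}\le\sqrt{P_0(E)P_1(E)}+\sqrt{P_0(E^c)P_1(E^c)}.\tag{3.3}$$

## 4. Limits to measuring signal informativeness

Fix a model with $\theta>0$ and a reference probability $\bar p\in(0,1)$. Define

$$F_0=F^*(\cdot\mid\bar p),\qquad \tau_n=\theta|p_n-\bar p|.$$

We compare the model with random-entry models whose cost CDF is $F_0$.

### 4.1. Observed costs

**Proposition 4.1.** *Suppose that Assumption 3.1 holds, except that entrants' costs are observed in place of bids, and that $\tau_n^2<96$ for all $n$. The separation between $(F,\theta,(p_n))$ and $(F_0,0,(p_n))$ satisfies*

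$$d^2\le-8\sum_n L_n\mu_n(p_n)\log\left(1-\frac{\tau_n^2}{96}\right).$$

The bound is approximately $\theta^2/12$ times the sum, over all entrants, of $(p_n-\bar p)^2$. Variation in $n$ therefore matters only through the variation in $p_n$.

### 4.2. Observed bids

We first compare bids with costs, without reference to any copula. By a *market* we mean an entry probability together with a distribution of entrants' costs that has a continuous positive density $f^*$ on $[\underline v,\overline v]$. Let $R=H/H(\underline v)$ be the survival function of the lowest rival cost, given that some rival enters. Define the decreasing functions

$$\gamma_n(p)=\int_0^1(1-pu)^{n-2}du,\qquad \phi(t)=\int_0^1e^{-tu}du.$$

**Proposition 4.2.** *Consider two markets $i=0,1$ with the same $n\ge3$ and with bid distributions $G_i$. Let $D=\log(R_0/R_1)$, extended continuously to $\overline v$. Suppose that:*

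*(i) $p_0\le p_1$ and $f_0^*(\overline v)\le f_1^*(\overline v)$;*

*(ii) $\beta_0(\underline v)=\beta_1(\underline v)$;*

*(iii) $D$ is first nonincreasing and then nondecreasing, and $D(\overline v)-\min D\le\Omega$.*

*Then*

$$\mathcal A(G_0,G_1)\ge\mathcal A(F_0^*,F_1^*)-\gamma_n(p_0)\,\frac{\Omega}{2}.$$

*If $\beta_i'\ge1/\Gamma$ in at least one of the markets, then $\Omega/2$ can be replaced by $\Gamma e^\Omega\Omega^2/16$.*

To apply this result, we move the entry probabilities of the random-entry model until condition (ii) holds. The required adjustment depends on $F$. However, it never goes beyond the solution $q_n$ of

$$\frac{\gamma_n(q_n)}{\phi(\theta\bar p)}=\frac{\gamma_n(p_n)}{\phi(\theta p_n)},\tag{4.1}$$

and this equation does not involve $F$. With $x_n=\operatorname{logit}p_n$ and $x_n'=\operatorname{logit}q_n$, put

$$\Omega_n=(n-2)\left|\log\frac{1-p_n}{1-q_n}\right|-\tau_n,\qquad c_n=\frac{K_n(x_n)+K_n(x_n')}{2}-K_n\!\left(\frac{x_n+x_n'}2\right).$$

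Let $1/\Gamma$ be a lower bound on the slopes of the bidding functions in the original model, and define

$$h_n=\frac{\tau_n^2}{96}+\gamma_n(p_n\wedge q_n)\min\left\{\frac{\Omega_n}{2},\ \frac{\Gamma e^{\Omega_n}\Omega_n^2}{16}\right\}.$$

The following is our main result.

**Proposition 4.3.** *Suppose that Assumption 3.1 holds. Suppose also that, for every $n\in\mathcal N$, $0<\theta\le n-2$, equation (4.1) has a solution $q_n\in(0,1)$, and $h_n<1$. Then there are entry probabilities $p_n'$ between $p_n$ and $q_n$ such that the separation between the bid data under $(F,\theta,(p_n))$ and under $(F_0,0,(p_n'))$ satisfies*

$$d^2\le8\sum_nL_n\big[c_n-\mu_n(p_n\vee q_n)\log(1-h_n)\big].\tag{4.2}$$

The bound accounts for three sources of information. The term $c_n$ comes from the number of bids, $\tau_n^2/96$ comes from costs, and the rest of $h_n$ comes from the change in bidding strategies. Taking the first entry of the minimum gives a bound that is the same for every $F$.

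A finite $\Gamma$ always exists. Let $Q$ be the quantile function of entrants' costs. By (3.1),

$$\beta'(Q(u))=\frac{|W'(u)|}{W(u)^2}\int_u^1W(y)\frac{Q'(y)}{Q'(u)}dy.$$

Convexity of $W$ gives $\int_u^1W\ge W(u)^2/(2|W'(u)|)$. Hence, if $f^*(w)\le a f^*(v)$ for all $w\ge v$, one can take $\Gamma=2a$. For a nonincreasing density, $\Gamma=2$.

To see the order of (4.2), fix $\mathcal N$ and $\varepsilon>0$. Let $L_n=L$ and $p_n\in[\varepsilon,1-\varepsilon]$, and take $\bar p$ in the range of the $p_n$. The derivative of $\log\phi$ is bounded, and that of $\log\gamma_n$ is bounded away from zero. For sufficiently small $\theta\Delta$, therefore, $q_n$ exists, $|q_n-p_n|$ and $\Omega_n$ are $O(\theta\Delta)$, and $c_n=O(\theta^2\Delta^2)$. Consequently,

$$d^2=O(\Gamma L\theta^2\Delta^2),\tag{4.3}$$

with a constant that depends only on $\mathcal N$ and $\varepsilon$. For every fixed cost distribution, telling the two models apart takes at least of order $(\theta\Delta)^{-2}$ auctions.

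## 5. Semiparametric estimation

We now show that the order in (4.3) is the right one. Let $\Phi_t(u)=(1-e^{-tu})/(1-e^{-t})$ be the inverse of $U_t$. Let $Q_n$ be the quantile function of entrants' costs at market size $n$, and consider the weighted mean cost

$$m_n(\vartheta)=\int_0^1Q_n(u)\,\Phi'_{\vartheta p_n}(u)\,du.$$

By (3.2), $m_n(\theta)=\int v\,dZ(v)$ for every $n$. We estimate $\theta$ by making these means agree.

Let $b_n$ be the quantile function of bids. The bidder's first-order condition is $Q_n=b_n+b_n'W/W'$. Integration gives

$$m_n(\vartheta)=b_n(0)+\int_{b_n(0)}^\infty\psi_n\big(G_n(b);\vartheta,p_n\big)\,db,\qquad \psi_n(u;\vartheta,p)=1-\Phi_{\vartheta p}(u)+\frac{W(u)}{W'(u)}\Phi'_{\vartheta p}(u).\tag{5.1}$$

The integrand vanishes above the highest bid, and no density appears.

Define $\widehat m_n$ by substituting into (5.1) the lowest observed bid, the empirical CDF of bids, and $\widehat p_n$. Here $\widehat p_n\in[\varepsilon,1-\varepsilon]$ brings $\mu_n(p)$ closest to the average number of bids. The estimator is

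$$\widehat\theta\in\arg\min_{\vartheta\in[0,\Theta]}\Big(\max_n\widehat m_n(\vartheta)-\min_n\widehat m_n(\vartheta)\Big).$$

Fix $\mathcal N$, $\Theta>0$, $\bar f>1$, and $\varepsilon\in(0,1/4]$. Let $\mathcal M(\delta)$ consist of the models satisfying Assumption 3.1 with $[\underline v,\overline v]\subset[0,1]$, $f\le\bar f$, $\theta\le\Theta$, $p_n\in[\varepsilon,1-\varepsilon]$, and $\Delta\ge\delta$.

**Proposition 5.1.** *Suppose that $L_n=L$ for all $n$. There are positive constants $a_1$ and $a_2$, depending only on $(\mathcal N,\Theta,\bar f,\varepsilon)$, such that for all $L\ge1$ and $0<\delta\le1/10$:*

*(a) $\sup_{\mathcal M(\delta)}\mathrm E|\widehat\theta-\theta|\le a_1\min\{1,1/(\delta\sqrt L)\}$.*

*(b) Every estimator $\widetilde\theta$ satisfies $\sup_{\mathcal M(\delta)}\mathrm E|\widetilde\theta-\theta|\ge a_2\min\{1,1/(\delta\sqrt L)\}$.*

The MMX estimator matches estimated cost CDFs on a finite grid, and its rate is at best $L^{-2/5}$ with their bandwidths. Part (a) improves this to $L^{-1/2}$ without assuming that $f$ is differentiable. Part (b) shows that neither the dependence on $L$ nor that on the spread can be improved further.

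## 6. Results for the TxDoT design

Take $\theta=5.54$ and the design in Table 1. The condition $\theta\le n-2$ holds for all five market sizes. Table 2 evaluates the ingredients of (4.2) at $\bar p=0.23$.

**Table 2.** Ingredients of the bound. The $q_n$ are rounded away from $p_n$; the other entries are upper bounds.

| $n$ | $q_n$ | $\tau_n$ | $\Omega_n$ | $\gamma_n(p_n\wedge q_n)$ | $L_n\mu_n(p_n\vee q_n)$ | $8L_nc_n$ |
|---|---|---|---|---|---|---|
| 9 | 0.2233 | 0.156 | 0.035 | 0.518 | 41.5 | 0.19 |
| 10 | 0.2184 | 0.211 | 0.056 | 0.494 | 43.2 | 0.35 |
| 12 | 0.1967 | 0.449 | 0.129 | 0.507 | 48.1 | 1.70 |
| 13 | 0.2423 | 0.183 | 0.122 | 0.332 | 41.1 | 0.25 |
| 14 | 0.2447 | 0.211 | 0.166 | 0.307 | 40.0 | 0.32 |

Substitution into (4.2) gives the first three rows of Table 3. The last row uses Proposition 4.1 with $\bar p=0.214$, for which $\sum_nL_n\mu_n(p_n)(p_n-\bar p)^2<0.425$.

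**Table 3.** Separation of the fitted model from random entry

| Data and restriction | $d^2\le$ | $d\le$ | Required sample multiple $\ge$ |
|---|---|---|---|
| Bids, any $F$ | 40 | 6.4 | 3.3 |
| Bids, slope at least $1/10$ | 10.2 | 3.2 | 13 |
| Bids, slope at least $1/4$ | 6.6 | 2.6 | 20 |
| Costs, any $F$ | 1.1 | 1.05 | 120 |

An estimator distributed as $N(\theta,0.48^2)$ under both models would have squared separation $(5.54/0.48)^2>133$. No such estimator exists in this design, for any cost distribution. The last column bounds from below the factor by which all the $L_n$ would have to be multiplied for one to exist.

One might hope that the reported distribution is accurate at the fitted model alone. In that case, the estimator exceeds $4.1$ with probability $0.99865$ at the fitted model. If the slope is at least $1/4$, inequality (3.3) shows that it also exceeds $4.1$ under random entry with probability at least

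$$\big(e^{-6.6/8}-\sqrt{0.00135}\big)^2>0.16.$$

An estimate more than eight reported standard errors from zero would then occur in at least 16% of samples in which signals carry no information. With observed costs, (3.3) shows that any 5% test of random entry has power below 46% at the fitted model.

The same pair of models limits what can be learned about the unconditional cost distribution. MMX place the engineer's estimate at the 29th percentile of $F$. By (3.2), it lies at the 68th percentile of $F_0$.

Two qualifications are in order. First, we have not verified the slope restrictions for the fitted $F$. The reported ranges of costs and bids, $[0.47,1.56]$ and $[0.70,1.56]$, suggest an average slope near $0.8$, but they do not determine the minimum slope. The first row of Table 3 needs no such restriction.

Second, the random-entry equilibrium need not be stable for every $F$. Under random entry, the derivative of an entrant's expected revenue with respect to $p$ has the sign of $-\int g(F_0(v))\,dv$, where

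$$g(u)=u^2\left(\frac{1-pu}{1-p}\right)^{n-2}-u.$$

Since $g$ increases with $p$, revenue is quasi-concave, as MMX assume. The equilibrium is stable when the integral is positive.

This holds, for example, when $F_0$ has a nonincreasing density. All the entry probabilities above satisfy $-(n-2)\log(1-p)\ge3/2$, so $g(u)\ge u^2e^{3(1-u)/2}-u$. The right side changes sign once, from negative to positive, and has a positive integral over $[0,1]$. Its integral against a nondecreasing quantile density is therefore positive.

## 7. Conclusion

Signal informativeness can be estimated at the parametric rate, but the effective sample size is the number of auctions times the squared spread of entry probabilities. In the TxDoT design, this quantity is too small to support the reported precision.

We do not know whether the term linear in $\Omega_n$ is necessary for irregular cost distributions, and we have not treated the soft bid requirement. Restrictions on entry costs across market sizes could rule out our comparison models. How much precision such restrictions would add remains open.

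## Appendix. Proofs of the main results

**Proof of Proposition 4.1.** By (3.2), the variable $Z(V)$ has density $U_t'(z)=\phi(t)/(1-z(1-e^{-t}))$ among entrants. Here $t=\theta p_n$ in one model and $t=\theta\bar p$ in the other. In terms of the uniform variable $u=U_t(z)$, the score for $t$ is a constant plus $(e^{tu}-1)/(e^t-1)$. Its variance is

$$\frac{\coth(t/2)}{2t}-\frac1{t^2}\le\frac1{12},$$

because $y\coth y\le1+y^2/3$. Thus $t\mapsto\sqrt{U_t'}$ has speed at most $1/\sqrt{48}$ in $L^2$, and

$$1-\mathcal A(U_t,U_{t'})=\tfrac12\big\|\sqrt{U_t'}-\sqrt{U_{t'}'}\big\|_2^2\le\frac{(t-t')^2}{96}.\tag{A.1}$$

The number $N$ of entrants has the same distribution in both models. By Jensen's inequality, the affinity for one auction is at least

$$\mathrm E\,(1-\tau_n^2/96)^N\ge(1-\tau_n^2/96)^{\mu_n(p_n)}.$$

Multiplying over auctions gives the result. ∎

**Proof of Proposition 4.2.** Write $s_i=-\log R_i$, $\xi_i=\beta_i^{-1}$, and $\bar D=D(\overline v)$. Then $D=s_1-s_0$ and $D(\underline v)=0$. By (3.1),

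$$\beta_i(v)-v=\frac{\int_v^{\overline v}R_i}{R_i(v)},\qquad \beta_i'(v)=(\beta_i(v)-v)s_i'(v).\tag{A.2}$$

*Step 1: The bidding functions are ordered.* Condition (ii) says that $\int R_0=\int R_1$. Together with (iii), this implies $0\le\bar D$ and $D\le\bar D$. It also gives a point $v_*$ such that $D\le0$ below $v_*$, while $D$ is nonnegative and nondecreasing above $v_*$.

For $w\ge v\ge v_*$, we have $R_1(w)/R_1(v)\le R_0(w)/R_0(v)$. For $v<v_*$, we have $R_1\ge R_0$ on $[\underline v,v]$, and hence $\int_v^{\overline v}R_1\le\int_v^{\overline v}R_0$. In both cases $\beta_1(v)\le\beta_0(v)$. Since the oscillation of $D$ is at most $\Omega$,

$$e^{-\Omega}(\beta_0(v)-v)\le\beta_1(v)-v\le\beta_0(v)-v.\tag{A.3}$$

*Step 2: Winning probabilities at a given bid.* The two bid distributions have the same support. On it, put $\sigma_i=s_i\circ\xi_i$ and $M=\sigma_1-\sigma_0$. By (A.2), $\sigma_i'(b)=1/(b-\xi_i(b))$. Since $\xi_1\ge\xi_0$, the function $M$ starts at zero and is nondecreasing.

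Take $v=\xi_1(b)$. A bidder with this cost cannot gain by bidding $b$ in market 0, so

$$(b-v)e^{-\sigma_0(b)}\le\int_v^{\overline v}R_0\le e^{\bar D}\int_v^{\overline v}R_1=e^{\bar D}(b-v)e^{-\sigma_1(b)}.$$

Hence $0\le M\le\bar D$.

*Step 3: Comparison with costs.* Let $\pi_i=(1-p_i)^{n-1}$ and $\nu_i=\log((1-\pi_i)/\pi_i)$. Since $(1-p_iF_i^*)^{n-1}=\pi_i+(1-\pi_i)e^{-s_i}$, the density of $s_i(V)$ among entrants is

$$\omega_i(s)=\gamma_n(p_i)\,e^{-s}\big(\pi_i+(1-\pi_i)e^{-s}\big)^{-(n-2)/(n-1)}.$$

The cost density is $\omega_i(s_i)s_i'$, and the bid density is $\omega_i(\sigma_i)\sigma_i'$. Moreover,

$$-(\log\omega_i)'(s)=J(s-\nu_i),\qquad J(y)=1-\frac{n-2}{(n-1)(1+e^y)}.$$

The function $J$ is positive and increasing. It follows that

$$\Psi(y,x)=\sqrt{\omega_0(y-x/2)\,\omega_1(y+x/2)}$$

is nondecreasing in $x$ for $x\le\nu_1-\nu_0$. This range includes $\bar D$. Indeed,

$$-R_i'(\overline v)=(n-1)e^{-\nu_i}\frac{p_i}{1-p_i}f_i^*(\overline v),$$

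so l'Hôpital's rule and (i) give $\bar D\le\nu_1-\nu_0$.

For $y\ge0$, define $b(y)$ and $v(y)$ by

$$\frac{\sigma_0(b)+\sigma_1(b)}2=y=\frac{s_0(v)+s_1(v)}2.$$

Then $\xi_0(b)\le v\le\xi_1(b)$, and therefore $D(v)\le M(b)\le\bar D$. By the monotonicity of $\Psi$ and the arithmetic–geometric mean inequality,

$$\int_0^\infty\Psi\big(y,M(b(y))\big)dy\ge\int_0^\infty\Psi\big(y,D(v(y))\big)dy=\int\sqrt{\omega_0(s_0)\omega_1(s_1)}\,\frac{s_0'+s_1'}2\,dv\ge\mathcal A(F_0^*,F_1^*).$$

Put $\lambda=\log(\sigma_1'/\sigma_0')\ge0$. We have the identity

$$\sqrt{\sigma_0'\sigma_1'}=\frac{\sigma_0'+\sigma_1'}2-\frac{M'}2\tanh\frac\lambda4.$$

Multiply it by $\sqrt{\omega_0(\sigma_0)\omega_1(\sigma_1)}$, which is at most $\gamma_n(p_0)$, and integrate over bids. This yields

$$\mathcal A(G_0,G_1)\ge\mathcal A(F_0^*,F_1^*)-\frac{\gamma_n(p_0)}2\int\tanh\frac\lambda4\,dM.\tag{A.4}$$

The last integral is at most $\bar D\le\Omega$, which proves the first claim.

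*Step 4: The slope bound.* Suppose that $\beta_i'\ge1/\Gamma$. For $v\le\xi_1(b)$, we have $\beta_1(v)\le b$. By (A.3) and (A.2),

$$\lambda(b)=\int_{\xi_0(b)}^{\xi_1(b)}\frac{dv}{b-v}\le e^\Omega\int_{\xi_0(b)}^{\xi_1(b)}\frac{dv}{\beta_i(v)-v}\le\Gamma e^\Omega\big[s_i(\xi_1(b))-s_i(\xi_0(b))\big].$$

The bracket equals $M(b)-D(\xi_{1-i}(b))$, which is at most $M(b)+\Omega-\bar D$. The integral in (A.4) is therefore at most

$$\frac{\Gamma e^\Omega}4\int_0^{\bar D}(x+\Omega-\bar D)\,dx\le\frac{\Gamma e^\Omega\Omega^2}{8}.$$

This proves the second claim. ∎

**Proof of Proposition 4.3.** Fix $n$. If $p_n=\bar p$, take $p_n'=p_n$, so that the two markets coincide. Otherwise, let $(t,p)$ denote the market with entry probability $p$ and entrants' cost CDF $U_t\circ Z$. We compare the original market $(\theta p_n,p_n)$ with $(\theta\bar p,p')$, for $p'$ between $p_n$ and $q_n$.

Label the two markets so that $t_0<t_1$. By (4.1), $q_n-p_n$ has the sign of $\bar p-p_n$, so $p_0\le p_1$. Also, $U_t'(1)=(e^t-1)/t$ increases with $t$. Thus condition (i) of Proposition 4.2 holds.

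*Step 1: The shape of $D$.* In this step, all functions are regarded as functions of $z=Z(v)$. We have

$$-R_i'=\frac{(1-p_iU_{t_i})^{n-2}\,U_{t_i}'}{\gamma_n(p_i)}.\tag{A.5}$$

Put

$$\alpha_i=(\log U_{t_i}')'=t_iU_{t_i}',\qquad \rho_i=-(\log(-R_i'))'=\frac{(n-2)p_iU_{t_i}'}{1-p_iU_{t_i}}-\alpha_i.$$

Then $0<\alpha_0<\alpha_1$ and $\alpha_i'=\alpha_i^2$. Differentiation gives

$$\rho_i'=\rho_i\alpha_i+\frac{(\rho_i+\alpha_i)^2}{n-2}.$$

In the original market, $\rho_i\ge((n-2)/\theta-1)\alpha_i\ge0$. At any point where $\rho_0=\rho_1$, their common value is thus nonnegative, and so $\rho_1'>\rho_0'$. Let $\ell=\log(R_1'/R_0')$. Its derivative $\rho_0-\rho_1$ changes sign at most once, from positive to negative.

The sign of $D'$ is that of $X=e^\ell R_0-R_1$. Since $X'=\ell'e^\ell R_0$ and $X(1)=0$, the function $X$ is first nonpositive and then nonnegative. Hence $D$ has the shape required in (iii). If $\ell(0)=0$, then $X(0)=0$, and $D$ is nondecreasing throughout.

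*Step 2: Matching the lowest bid.* At $p'=q_n$, equation (4.1) says that $\ell(0)=0$. The corresponding function $D^*$ is therefore nondecreasing from zero. By (A.5), its terminal value is

$$-\ell(1)=(n-2)\log\frac{1-p_0}{1-p_1}-(t_1-t_0)=\Omega_n.$$

In particular, $\Omega_n\ge0$, and $R_1\le R_0$ at $p'=q_n$.

At $p'=p_n$, we have $R_1\ge R_0$, because $U_{t_1}\le U_{t_0}$. By continuity, some intermediate value $p_n'$ gives $\int R_0\,dv=\int R_1\,dv$. This is condition (ii).

At this value, write $D=D^*-B$. The function $B$ is the log ratio of the survival functions of two markets with the same $t$, with the larger entry probability in the denominator. For those two markets, (A.5) gives $\ell'\le0$. The argument with $X$ then shows that $B$ is nondecreasing from zero. Therefore

$$D\ge-B(\overline v)=D(\overline v)-\Omega_n,$$

and (iii) holds with $\Omega=\Omega_n$. Proposition 4.2 and (A.1) now give $\mathcal A(G_0,G_1)\ge1-h_n$.

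*Step 3: The whole sample.* The affinity of the two distributions of the number of bids is $e^{-c}$, where $c$ is defined like $c_n$ with $p_n'$ in place of $q_n$. Convexity of $K_n$ gives $c\le c_n$.

The normalized geometric mean of these two distributions belongs to the same exponential family, with the average natural parameter. Its mean is at most $\mu_n(p_n\vee q_n)$. By Jensen's inequality, the affinity for one auction is at least

$$e^{-c_n}(1-h_n)^{\mu_n(p_n\vee q_n)}.$$

All the comparison markets have entrants' cost CDF $F_0$, so together they form the random-entry model $(F_0,0,(p_n'))$. Multiplying over auctions proves (4.2). ∎

**Proof of Proposition 5.1.** Implicit constants depend only on $(\mathcal N,\Theta,\bar f,\varepsilon)$.

*Part (a).* We first bound the sampling error. The function $\psi_n$ is bounded and Lipschitz on the relevant compact set, and bids lie in $[0,1]$. By (5.1),

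$$\sup_\vartheta|\widehat m_n-m_n|\lesssim|\widehat b_n(0)-b_n(0)|+\int_0^1|\widehat G_n-G_n|\,db+|\widehat p_n-p_n|.$$

The derivative $b_n'=(b_n-Q_n)|W'|/W$ is bounded on $[0,1/2]$, so $b_n(u)-b_n(0)\lesssim u$ on $[0,1]$. The first term thus has expectation $O(L^{-1})$. The second has expectation $O(L^{-1/2})$. So does the third, because $\mu_n'$ is bounded away from zero on $[\varepsilon,1-\varepsilon]$ for $n\ge3$. Hence $r=\max_n\sup_\vartheta|\widehat m_n-m_n|$ satisfies $\mathrm E\,r\lesssim L^{-1/2}$.

Next, index the markets with the largest and smallest entry probabilities by $+$ and $-$. Put $T_\vartheta=U_{\vartheta p_-}\circ\Phi_{\vartheta p_+}$. By (3.2), $Q_+=Q_-\circ T_\theta$. A change of variables gives

$$m_+(\vartheta)-m_-(\vartheta)=\int_0^1\big[Q_-(T_\theta(u))-Q_-(T_\vartheta(u))\big]\Phi'_{\vartheta p_+}(u)\,du.\tag{A.6}$$

With $z=\Phi_t(u)$ and $w=1-e^{-t}$, we have

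$$t\,\partial_t\Phi_t(u)=\frac{z(1-w)\log(1-w)-(1-zw)\log(1-zw)}{w}=\sum_{j\ge2}\frac{z-z^j}{j(j-1)}w^{j-1}.$$

Differentiate the identity $\Phi_{\vartheta p_-}(T_\vartheta(u))=\Phi_{\vartheta p_+}(u)$ with respect to $\vartheta$, and let $z$ denote the common value of its two sides. Every term of the series increases with $t$. Keeping only the first gives

$$\Phi'_{\vartheta p_-}(T_\vartheta)\,\partial_\vartheta T_\vartheta\ge\frac{z(1-z)}2\,\frac{e^{-\vartheta p_-}-e^{-\vartheta p_+}}{\vartheta}\gtrsim\Delta\,u(1-u).$$

The derivatives $\Phi'$ lie between $e^{-\Theta}$ and $e^\Theta$, and $Q_-'\ge\varepsilon/\bar f$. By (A.6),

$$|m_+(\vartheta)-m_-(\vartheta)|\gtrsim\Delta|\vartheta-\theta|.$$

The population criterion is zero at $\theta$, and is therefore at most $4r$ at $\widehat\theta$. It follows that $|\widehat\theta-\theta|\lesssim r/\Delta$. Since also $|\widehat\theta-\theta|\le\Theta$, part (a) follows.

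*Part (b).* Let $F$ be uniform on $[0,1]$. Give one market entry probability $1/2+2\delta$ and the others $1/2$. Take $\bar p=1/2$ and $\theta=a\min\{1,1/(\delta\sqrt L)\}$, where $a>0$ is a small constant. Entrants' cost densities are decreasing and bounded by $e^\theta$, so $\Gamma=2$.

If $a$ is small enough, Proposition 4.3 applies, $e^\theta\le\bar f$, and $|p_n'-p_n|\le\delta$. Only the largest entry probability changes, and it moves downward. Both models therefore belong to $\mathcal M(\delta)$. By (4.3), we may also ensure that $d\le1$.

Finally, the Cauchy–Schwarz inequality gives $\int\min(dP_0,dP_1)\ge\mathcal A^2/2$. Thus, for any estimator,

$$\mathrm E_0|\widetilde\theta|+\mathrm E_1|\widetilde\theta-\theta|\ge\theta\int\min(dP_0,dP_1)\ge\frac{\theta e^{-1/4}}2.$$

This proves part (b). ∎
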